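\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\begin{center}
{\Large A Short Proof of the Maximum Principle for SPDE\\[4pt] with locally monotone coefficients and bounded noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of Coayla-Teran's maximum principle for a stochastic partial differential equation (SPDE) with locally monotone coefficients and a convex control set. The drift is coercive and its derivative satisfies a Lipschitz-type bound, the cost has gradients of linear growth, and the noise coefficient is Lipschitz and bounded. One energy estimate and the Hahn--Banach theorem give both the adjoint process and the duality relation. There is no Galerkin approximation, no linearized equation to solve, and no condition relating the noise to the dissipation. Boundedness of the noise is used in the original proof but omitted from the original statement. An example shows that without it the adjoint process need not be unique.
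\end{abstract}

\section{Introduction}
Fix $T>0$, a Gelfand triple $V\subset H\subset V'$ and a separable Hilbert space $\cO$. We study the controlled SPDE
\begin{equation}\label{state}
du(t)=\bigl(A(t)u(t)+B(u(t),\Phi(t))\bigr)dt+\Xi(u(t))\,dW(t),\qquad u(0)=u_0 .
\end{equation}
Here $A$ is linear and coercive, $B$ is locally monotone and may grow quadratically, $W$ is a cylindrical Wiener process, and the control $\Phi$ takes values in a convex subset of $\cO$.

The main theorem of Coayla-Teran \cite[Theorem 5.2]{CT} concerns a control that minimizes the cost (\ref{cost}). It asserts that the adjoint backward equation has a unique solution, and that the Hamiltonian satisfies a variational inequality. We prove both assertions in Theorem \ref{main}, under the conditions {\bf C1}--{\bf C4}, {\bf N} and {\bf H} stated below. These are weaker than the conditions used in the proof in \cite{CT}.

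Two points about the hypotheses need to be made at the outset. First, the proof in \cite{CT} passes through its Lemmas 5.2 and 5.3, which assume that $\gamma=\sup_u\|\Xi(u)\|_2^2$ is finite and satisfies an inequality involving the coercivity constants. The statement of the theorem repeats neither assumption. We remove the inequality and keep $\gamma<\infty$, which is our condition {\bf N}. It cannot simply be deleted: Proposition \ref{printed} shows that the uniqueness assertion is false under the printed hypotheses alone, and proves the rest of the printed statement. Second, hypothesis {\bf H1} of \cite{CT}, read literally, forces the cost to be constant. Theorem \ref{main} does not assume it, and covers quadratic tracking costs.

Backward equations were introduced into stochastic control by Bismut \cite{Bi}. For evolution equations whose nonlinear terms have bounded derivatives, see \cite{Be,AH} and the recent treatment of monotone operators in \cite{CFVZ}. Dissipative drifts are studied in \cite{FO}. In (\ref{state}) the derivative $B_u$ need not be bounded, even from one side. The argument of \cite{CT} meets this difficulty by a scheme also used for the Navier--Stokes equations \cite{Br,CC,PNU}, which our hypotheses do not cover. In \cite{CT} the linearized equation and the adjoint equation are each solved by stopping, Galerkin approximation and patching. The state is then differentiated with respect to the control, and the two equations are paired.

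Our proof starts from an elementary inequality, Lemma \ref{onesided}, which we have not found in the literature. The growth rate of perturbations used in \cite{CT} is quadratic in the state, so only small exponential moments of it are available. We show that coercivity of $B$ forces a rate of order $\|u\|_V^{3/2}$, whose time integral has all exponential moments. This gives an energy estimate without weights, which we use twice: to construct the adjoint process, and to bound the difference quotients of the state. Convergence of these quotients is never needed.

The other ingredients are known. Defining the adjoint process by representing a linear functional is an idea of \cite{Be,Pe} and of the transposition method \cite{LZ}. The closest version is that of Stannat and Wessels \cite{SW}, who use well-posedness of the forward and backward linear equations. The Hahn--Banach theorem lets us do without both. Pairing the adjoint process with the true increment of the state goes back to Rozonoer \cite{Ro}. Lemma \ref{expmom} is the usual exponential martingale estimate (compare \cite[Lemma 3.1]{WX}), and such estimates are a standard way to bound derivatives of flows \cite{HHM}. The use of powers below two in the uniqueness proof comes from \cite{BDHPS}. We do not discuss existence of optimal controls, for which see \cite{CMF}.

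Section 2 fixes the setting. Section 3 states the control problem and proves three estimates. Section 4 solves the adjoint equation. Section 5 contains the maximum principle and the example.

\section{Notation}
Let $H$, $U$ and $\cO$ be real separable Hilbert spaces, and let $V$ be a reflexive Banach space embedded continuously and densely in $H$. Then $V$ and $V'$ are separable. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $H$, and $\langle\cdot,\cdot\rangle$ for the pairing of $V'$ with $V$. The space $L_2=L_2(U;H)$ of Hilbert--Schmidt operators has norm $\|\cdot\|_2$ and inner product $\langle\cdot,\cdot\rangle_2$. Put $\T=[0,T]$.

As in \cite{CT}, $(\mathcal F_t)$ is the completed natural filtration of the cylindrical Wiener process $W$ on $U$. Processes, including the elements of $L^2(\Omega\times\T;\cdot)$, are progressively measurable. The quadratic variation of $N$ is $[N]$, and $C$ denotes a constant that may change from line to line.

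The linear operators $A(t):V\to V'$ may be random and are progressively measurable. The data $u_0\in H$, $B:V\times\cO\to V'$ and $\Xi:H\to L_2$ are deterministic. This is no restriction, since they are adapted and independent of time, and $\mathcal F_0$ is trivial. We assume that there are $\theta,K>0$ such that the following hold for all $u,u',y\in V$ and $\Phi\in\cO$, and a.e.\ $(t,\omega)$.
\begin{enumerate}
\item[{\bf C1})] (Local monotonicity and growth) For some measurable $\rho:V\to[0,\infty)$,
\begin{gather*}
2\langle B(u,\Phi)-B(u',\Phi),u-u'\rangle+\|\Xi(u)-\Xi(u')\|_2^2\le(K+\rho(u'))\|u-u'\|^2,\\
\rho(u)+\|B(u,\Phi)\|_{V'}^2\le K(1+\|u\|_V^2)(1+\|u\|^2),\qquad \|A(t)u\|_{V'}\le K\|u\|_V .
\end{gather*}
\item[{\bf C2})] (Coercivity)
$$2\langle A(t)u,u\rangle\le-\theta\|u\|_V^2,\qquad 2\langle B(u,\Phi),u\rangle+\|\Xi(u)\|_2^2\le K(1+\|u\|^2).$$
\item[{\bf C3})] $B$ is Fr\'echet differentiable, $\|B_\Phi(u,\Phi)\|_{L(\cO,V')}\le K$, $\|B_u(0,\Phi)y\|_{V'}\le K\|y\|$, and
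\begin{equation}\label{lip}
\|B_u(u,\Phi)y-B_u(u',\Phi)y\|_{V'}\le K(1+\|u-u'\|)\|y\|.
\end{equation}
\item[{\bf C4})] $\Xi$ is Fr\'echet differentiable and $\|\Xi'(u)y\|_2\le K\|y\|$.
\item[{\bf N})] (Bounded noise) $\gamma:=\sup_{u\in H}\|\Xi(u)\|_2^2<\infty$.
\end{enumerate}

Let us check that the hypotheses {\bf A1}--{\bf A12} of \cite{CT} give {\bf C1}--{\bf C4}. Conditions {\bf C1} and {\bf C2} collect {\bf A2}--{\bf A4}, the bound on $A$ in {\bf A10}, and the bound on $\rho$ under which (\ref{state}) is solved in \cite[Theorem 2.1]{CT}. The process $f$ that appears there in the bounds on $B$ and $\Xi$ can be replaced by its value at one point $(t,\omega)$. Condition {\bf C4} follows from {\bf A5} and {\bf A12}. Condition {\bf A11} makes $B_\Phi$ bounded and independent of $u$. So $B(u,\Phi)=B(u,0)+B(0,\Phi)-B(0,0)$, which is jointly differentiable by {\bf A6}. The bound on $B_u(0,\Phi)$ is a case of {\bf A7}. Finally, {\bf A8} bounds the left side of (\ref{lip}) by $C\rho_1(u-u')\|y\|$, where $\rho_1$ is bounded on some ball $\{\|\cdot\|\le r\}$. Cutting the segment from $u$ to $u'$ into at most $1+\|u-u'\|/r$ pieces of length at most $r$ gives (\ref{lip}).

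By {\bf C1}, {\bf C3} and the mean value inequality,
\begin{equation}\label{growth}
\|B_u(u,\Phi)y\|_{V'}\le C(1+\|u\|)\|y\|,\qquad \|B(u,\Phi)\|_{V'}\le C(1+\|u\|^2).
\end{equation}

\begin{definition}
An It\^o process is a process
$$y(t)=y(0)+\int_0^t\alpha\,ds+\int_0^t\beta\,dW,\qquad y(0)\in H,$$
such that the paths of $y$, $\alpha$ and $\beta$ lie a.s.\ in $L^2(\T;V)$, $L^2(\T;V')$ and $L^2(\T;L_2)$ respectively.
\end{definition}

We quote two results on SPDE. The first is It\^o's formula \cite{KR,GK}: an It\^o process has continuous paths in $H$, and
$$d\|y\|^2=\bigl(2\langle\alpha,y\rangle+\|\beta\|_2^2\bigr)dt+2(y,\beta\,dW).$$
The second is a case of \cite[Theorem 1.1]{LR}, and serves only to define the control problem.

\begin{theorem}
Assume {\bf C1}--{\bf C4}. For each $\Phi\in L^2(\Omega\times\T;\cO)$ there is a unique It\^o process $u_\Phi\in L^2(\Omega\times\T;V)$ that satisfies (\ref{state}).
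\end{theorem}

We measure an It\^o process by the random variable
$$\cE(y)=\Bigl(\sup_{t\in\T}\|y(t)\|^2+\int_0^T\|y\|_V^2\,dt\Bigr)^{1/2}.$$

\section{Formulation of the Control Problem and Estimates}
Let $\cO_1\subset\cO$ be convex. The set $\mathcal U$ of admissible controls consists of the $\Phi\in L^2(\Omega\times\T;\cO)$ with values in $\cO_1$ a.e. The cost is
\begin{equation}\label{cost}
\mathcal J(\Phi)=\E\Bigl[\int_0^T\cL(u_\Phi(t),\Phi(t))\,dt+\cK(u_\Phi(T))\Bigr].
\end{equation}
We assume the following weakening of {\bf H2} of \cite{CT}.
\begin{enumerate}
\item[{\bf H})] $\cL:H\times\cO\to\mathbb R$ and $\cK:H\to\mathbb R$ are Fr\'echet differentiable, with
$$\|\cL_u(u,\Phi)\|+\|\cK'(u)\|\le K(1+\|u\|),\qquad\|\cL_\Phi(u,\Phi)\|_\cO\le K(1+\|u\|+\|\Phi\|_\cO).$$
\end{enumerate}
If $\Phi^\star$ minimizes $\mathcal J$ over $\mathcal U$ and $u^\star=u_{\Phi^\star}$, we call $(u^\star,\Phi^\star)$ an optimal pair. Conditions {\bf C1}--{\bf C4}, {\bf N} and {\bf H} are in force until the end of the proof of Theorem \ref{main}. No derivative is assumed to be continuous.

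The first lemma is an interpolation argument. Coercivity bounds a long difference quotient of $B$ from above, and (\ref{lip}) compares that quotient with the derivative.

\begin{lemma}\label{onesided}
There is $c>0$ such that, with $\kappa(u)=c(1+\|u\|_V)^{3/2}$,
$$2\langle B_u(u,\Phi)y,y\rangle\le\frac\theta2\|y\|_V^2+\kappa(u)\|y\|^2\qquad\text{for all }u,y\in V,\ \Phi\in\cO .$$
\end{lemma}
\begin{proof}
We omit $\Phi$ and assume $\|y\|=1$. Put $R=1+\|u\|_V$, $s=R^{3/4}$ and $u_\pm=u\pm sy$. Then $\|u_\pm\|\le CR$, so {\bf C2} and (\ref{growth}) give
$$\pm s\langle B(u_\pm),y\rangle=\langle B(u_\pm),u_\pm\rangle-\langle B(u_\pm),u\rangle\le CR^3 .$$
Add the two inequalities. By the mean value theorem there is $r\in[-s,s]$ with
$$2s^2\langle B_u(u+ry)y,y\rangle=s\langle B(u_+)-B(u_-),y\rangle\le CR^3 .$$
Since $s\ge1$, (\ref{lip}) and Young's inequality yield
$$2\langle B_u(u)y,y\rangle\le CR^3s^{-2}+4Ks\|y\|_V\le\frac\theta2\|y\|_V^2+C(R^3s^{-2}+s^2).$$
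Both terms in the last bracket equal $R^{3/2}$.
\end{proof}

\begin{lemma}\label{expmom}
For each $p<\infty$, the random variables $\cE(u_\Phi)$ and $\exp\int_0^T\kappa(u_\Phi)\,dt$ are bounded in $L^p(\Omega)$, uniformly in $\Phi\in\mathcal U$. In particular $\mathcal J$ is finite on $\mathcal U$.
\end{lemma}
\begin{proof}
Write $u=u_\Phi$, $\mu=K+4\gamma$ and $N(t)=2\int_0^te^{-\mu s}(u,\Xi(u)\,dW)$. By {\bf N}, $d[N]\le4\gamma e^{-\mu t}\|u\|^2dt$. Hence It\^o's formula and {\bf C2} give
$$e^{-\mu t}\|u(t)\|^2+\theta\int_0^te^{-\mu s}\|u\|_V^2\,ds\le\|u_0\|^2+KT+S,\qquad S:=\sup_{\T}\,(N-[N]).$$
Since $\exp(2N-2[N])$ is a positive supermartingale, $\mathbb P(S\ge r)\le e^{-2r}$, and so $\E e^S\le2$. Thus $\E\exp(\delta\,\cE(u)^2)\le C$, with $\delta>0$ and $C$ independent of $\Phi$. Both bounds follow, because $p\,\kappa(u)\le\delta\|u\|_V^2+C_p$.
\end{proof}

\begin{lemma}\label{energy}
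Let $a=\kappa(u_{\Phi_1})+\kappa(u_{\Phi_2})$ with $\Phi_1,\Phi_2\in\mathcal U$. Let $y$ be an It\^o process with
$$dy=(Ay+b+g)\,dt+(\sigma+h)\,dW,$$
where, almost everywhere,
\begin{equation}\label{struct}
2\langle b,y\rangle\le\frac\theta2\|y\|_V^2+a\|y\|^2,\qquad\|\sigma\|_2\le K\|y\| .
\end{equation}
Put $D^2=\|y(0)\|^2+\int_0^T(\|g\|_{V'}^2+\|h\|_2^2)\,dt$. If $p\ge2$ and $1\le q<p$, then
$$\|\cE(y)\|_{L^q(\Omega)}\le C\|D\|_{L^p(\Omega)},$$
where $C$ depends only on $p$, $q$ and the data of (\ref{state}).
\end{lemma}
\begin{proof}
Put $e(t)=\exp(-\int_0^ta\,ds)$, $N(t)=2\int_0^te\,(y,(\sigma+h)\,dW)$ and
$$Y(t)=\sup_{s\le t}e(s)\|y(s)\|^2+\frac\theta4\int_0^te\|y\|_V^2\,ds,\qquad I(t)=D^2+\int_0^tY\,ds .$$
Apply It\^o's formula to $e\|y\|^2$, and use {\bf C2}, (\ref{struct}) and $2\langle g,y\rangle\le\frac\theta4\|y\|_V^2+\frac4\theta\|g\|_{V'}^2$. We get
$$Y(t)\le CI(t)+2\sup_{s\le t}|N(s)|,\qquad [N](t)\le CY(t)I(t).$$
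Let $Y_n$ be $Y$ stopped when it reaches the level $n>\|y(0)\|^2$. The Burkholder--Davis--Gundy and Young inequalities give
$$\E Y_n(t)^{p/2}\le\tfrac12\E Y_n(t)^{p/2}+C\,\E D^p+C\int_0^t\E Y_n(s)^{p/2}\,ds .$$
By Gronwall's lemma and monotone convergence, $\E Y(T)^{p/2}\le C\,\E D^p$. Finally $\cE(y)^2\le Ce(T)^{-1}Y(T)$, so H\"older's inequality and Lemma \ref{expmom} finish the proof.
\end{proof}

\section{The Adjoint Equation}
The Hamiltonian is
$$\cH(u,\Phi,v,Z)=\cL(u,\Phi)+\langle B(u,\Phi),v\rangle+\langle\Xi(u),Z\rangle_2 .$$
Fix $\Phi\in\mathcal U$, let $u=u_\Phi$, and put
$$\cA=A+B_u(u,\Phi),\qquad\cC=\Xi'(u),\qquad\ell=\cL_u(u,\Phi),\qquad\xi=\cK'(u(T)).$$
The adjoint equation $-dv=(A^*v+\nabla_u\cH(u,\Phi,v,Z))\,dt-Z\,dW$, $v(T)=\xi$, then reads
\begin{equation}\label{adj}
-dv=(\cA^*v+\cC^*Z+\ell)\,dt-Z\,dW,\qquad v(T)=\xi .
\end{equation}

\begin{definition}
A solution of (\ref{adj}) is a pair $(v,Z)\in L^2(\Omega\times\T;H)\times L^2(\Omega\times\T;L_2)$ such that $v$ is an It\^o process and (\ref{adj}) holds.
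\end{definition}

For an It\^o process with $dy=\alpha\,dt+\beta\,dW$, define the residual
$$\cR y=\bigl(y(0),\ \alpha-\cA y,\ \beta-\cC y\bigr).$$
Let $\mathcal Y$ be the vector space of those $y$ whose residual belongs to
$$\mathbb M=H\times L^2(\Omega\times\T;V')\times L^2(\Omega\times\T;L_2).$$

\begin{proposition}\label{dual}
Equation (\ref{adj}) has a solution $(v,Z)$ with $v\in L^2(\Omega\times\T;V)$ such that, for every $y\in\mathcal Y$ with $\cR y=(y(0),g,h)$,
\begin{equation}\label{duality}
\E\Bigl[(\xi,y(T))+\int_0^T(\ell,y)\,dt\Bigr]=(v_0,y(0))+\E\int_0^T\bigl(\langle g,v\rangle+\langle h,Z\rangle_2\bigr)dt ,
\end{equation}
where $v_0=v(0)$.
\end{proposition}
\begin{proof}
Call the left side $\Lambda(y)$. By Lemma \ref{onesided}, we may apply Lemma \ref{energy} to $y\in\mathcal Y$ with $b=B_u(u,\Phi)y$ and $\sigma=\cC y$. Together with {\bf H} and Lemma \ref{expmom}, this gives
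$$|\Lambda(y)|\le C\,\|1+\cE(u)\|_{L^3(\Omega)}\,\|\cE(y)\|_{L^{3/2}(\Omega)}\le C\|\cR y\|_{\mathbb M}.$$
So $\cR y\mapsto\Lambda(y)$ is a well-defined bounded linear functional on a subspace of $\mathbb M$. Extend it to $\mathbb M$ by the Hahn--Banach theorem. Since $V$ is reflexive, the extension is represented by some
$$(v_0,v,Z)\in H\times L^2(\Omega\times\T;V)\times L^2(\Omega\times\T;L_2),$$
and this triple satisfies (\ref{duality}).

It remains to derive (\ref{adj}). Put $F=\cA^*v+\cC^*Z+\ell$. By (\ref{growth}) and Lemma \ref{expmom}, $F\in L^{3/2}(\Omega;L^2(\T;V'))$. Define
$$\bar v(t)=v_0-\int_0^tF\,ds+\int_0^tZ\,dW .$$
Let $\varphi\in V$ and $\eta(t)=\eta_0+\int_0^t\eta_1\,ds+\int_0^t(\eta_2,dW)_U$, where $\eta_0\in\mathbb R$ and $\eta_1,\eta_2$ are bounded processes with values in $\mathbb R$ and $U$. Then $\sup_\T|\eta|$ has all moments, so $\eta\varphi\in\mathcal Y$. For $y=\eta\varphi$, identity (\ref{duality}) says
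$$\E[\eta(T)(\xi,\varphi)]=\eta_0(v_0,\varphi)+\E\int_0^T\langle\eta_1v-\eta F+Z\eta_2,\varphi\rangle\,dt .$$
The scalar product rule for $\eta\langle\bar v,\varphi\rangle$ gives the same identity with $\bar v(T)$ in place of $\xi$ and $\eta_1\bar v$ in place of $\eta_1v$. Its stochastic integrals have mean zero, because the square roots of their quadratic variations are integrable. Subtracting the two identities,
$$\E\bigl[\eta(T)\langle\xi-\bar v(T),\varphi\rangle\bigr]=\E\int_0^T\eta_1\langle v-\bar v,\varphi\rangle\,dt .$$
First take $\eta_1=0$. By the martingale representation theorem, the resulting variables $\eta(T)$ are dense in $L^3(\Omega,\mathcal F_T)$. Hence $\bar v(T)=\xi$. The left side now vanishes for every $\eta_1$, so $v=\bar v$ a.e. Thus $\bar v$ is an It\^o process and a version of $v$, and it satisfies (\ref{adj}).
\end{proof}

\begin{theorem}\label{unique}
For each $\Phi\in\mathcal U$, equation (\ref{adj}) has exactly one solution.
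\end{theorem}
\begin{proof}
Only uniqueness is left. The difference $(v,Z)$ of two solutions solves (\ref{adj}) with $\xi=0$ and $\ell=0$. Put
$$w(t)=\exp\int_0^t\bigl(\tfrac12\kappa(u)+K^2\bigr)ds,\qquad\tilde v=wv,\qquad\tilde Z=wZ,\qquad X=1+\|\tilde v\|^2 .$$
By {\bf C2} and Lemma \ref{onesided}, $2\langle\cA v,v\rangle\le\kappa(u)\|v\|^2$. Also $\|\cC v\|_2\le K\|v\|$ and $d[X]\le4X\|\tilde Z\|_2^2\,dt$. So for $0<q<1$, It\^o's formula gives
\begin{equation}\label{power}
dX^q\ge qX^{q-1}\Bigl(2K^2\|\tilde v\|^2-2K\|\tilde v\|\|\tilde Z\|_2+(2q-1)\|\tilde Z\|_2^2\Bigr)dt+dN_q,
\end{equation}
where $N_q(t)=2q\int_0^tX^{q-1}(\tilde v,\tilde Z\,dW)$.

Take $q=1/2$ and integrate from $t$ to $T$. Since $X(T)=1$,
$$\sup_\T X^{1/2}\le1+K\int_0^T\|\tilde Z\|_2\,dt+2\sup_\T|N_{1/2}|,\qquad[N_{1/2}](T)\le\int_0^T\|\tilde Z\|_2^2\,dt .$$
By Lemma \ref{expmom} and H\"older's inequality, $(\int_0^T\|\tilde Z\|_2^2\,dt)^{1/2}\in L^{3/2}(\Omega)$. The Burkholder--Davis--Gundy inequality therefore gives $\E\sup_\T X^{3/4}<\infty$.

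Now take $q=3/4$. The bracket in (\ref{power}) equals $2(K\|\tilde v\|-\frac12\|\tilde Z\|_2)^2$. So $X^{3/4}$ is a local submartingale with integrable supremum, and $\E X(t)^{3/4}\le\E X(T)^{3/4}=1$. Hence $v=0$. Its martingale part vanishes too, so $Z=0$.
\end{proof}

\section{A stochastic maximum principle}
\begin{theorem}\label{main}
Assume {\bf C1}--{\bf C4}, {\bf N} and {\bf H}, and let $(u^\star,\Phi^\star)$ be an optimal pair. Then the corresponding adjoint equation (\ref{adj}) has a unique solution $(v^\star,Z^\star)$, and for a.e.\ $(t,\omega)$,
\begin{equation}\label{vi}
\bigl(\nabla_\Phi\cH(u^\star(t),\Phi^\star(t),v^\star(t),Z^\star(t)),\ \Phi^\star(t)-\Phi\bigr)_\cO\le0\qquad\text{for all }\Phi\in\cO_1 .
\end{equation}
\end{theorem}
\begin{proof}
By Theorem \ref{unique} and Proposition \ref{dual}, the solution exists, is unique and satisfies (\ref{duality}). Let $\Psi$ be a bounded process with $\Phi^\star+\Psi\in\mathcal U$. For $0<\epsilon\le1$ put
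$$\Phi_\epsilon=\Phi^\star+\epsilon\Psi\in\mathcal U,\qquad u_\epsilon=u_{\Phi_\epsilon},\qquad y_\epsilon=\frac{u_\epsilon-u^\star}\epsilon .$$

\emph{Step 1: the quotients are bounded.} The process $y_\epsilon$ has the form required in Lemma \ref{energy}, with $y_\epsilon(0)=0$, $h=0$ and
$$b=\frac{B(u_\epsilon,\Phi_\epsilon)-B(u^\star,\Phi_\epsilon)}\epsilon,\quad g=\frac{B(u^\star,\Phi_\epsilon)-B(u^\star,\Phi^\star)}\epsilon,\quad\sigma=\frac{\Xi(u_\epsilon)-\Xi(u^\star)}\epsilon .$$
By the mean value theorem, $\langle b,y_\epsilon\rangle=\langle B_u(\bar u,\Phi_\epsilon)y_\epsilon,y_\epsilon\rangle$ for some $\bar u$ on the segment from $u^\star$ to $u_\epsilon$. Since $\kappa(\bar u)\le\kappa(u^\star)+\kappa(u_\epsilon)$, Lemma \ref{onesided} and {\bf C4} give (\ref{struct}). Moreover $\|g\|_{V'}\le K\|\Psi\|_\cO$. Hence $\cE(y_\epsilon)$ is bounded in $L^p(\Omega)$, uniformly in $\epsilon$, for every $p<\infty$.

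\emph{Step 2: the Taylor remainders vanish.} For $G=B,\Xi,\cL$ put
$$r^G_\epsilon=\frac{G(u^\star+\epsilon y_\epsilon,\Phi^\star+\epsilon\Psi)-G(u^\star,\Phi^\star)}\epsilon-G_u(u^\star,\Phi^\star)y_\epsilon-G_\Phi(u^\star,\Phi^\star)\Psi ,$$
and define $r_\epsilon^\cK$ in the same way at time $T$. For each $M$, Fr\'echet differentiability gives $r^G_\epsilon\mathbf 1_{\{\|y_\epsilon\|_V\le M\}}\to0$ a.e.\ as $\epsilon\to0$ along any sequence. By Step 1, the set $\{\|y_\epsilon\|_V>M\}\subset\Omega\times\T$ has measure at most $C/M^2$. So $r^G_\epsilon\to0$ in measure. The same argument with $\|y_\epsilon(T)\|$ shows that $r^\cK_\epsilon\to0$ in probability.

By (\ref{growth}), {\bf C3}, {\bf C4} and {\bf H}, each remainder has norm at most $C(1+\cE(u^\star)+\cE(y_\epsilon))^2$, with an additional term $C\|\Phi^\star\|_\cO$ in the case of $\cL$. The squares of these bounds are uniformly integrable. Hence all four remainders tend to zero in $L^2$.

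\emph{Step 3: duality.} By the state equation,
$$\cR y_\epsilon=\bigl(0,\ B_\Phi(u^\star,\Phi^\star)\Psi+r^B_\epsilon,\ r^\Xi_\epsilon\bigr)\in\mathbb M .$$
Write $\Gamma=\nabla_\Phi\cH(u^\star,\Phi^\star,v^\star,Z^\star)=\cL_\Phi(u^\star,\Phi^\star)+B_\Phi(u^\star,\Phi^\star)^*v^\star$. Optimality, Step 2 and (\ref{duality}) with $y=y_\epsilon$ give
\begin{align*}
0\le\frac{\mathcal J(\Phi_\epsilon)-\mathcal J(\Phi^\star)}\epsilon
&=\Lambda(y_\epsilon)+\E\int_0^T(\cL_\Phi(u^\star,\Phi^\star),\Psi)_\cO\,dt+o(1)\\
&=\E\int_0^T(\Gamma,\Psi)_\cO\,dt+o(1).
\end{align*}
Therefore $\E\int_0^T(\Gamma,\Psi)_\cO\,dt\ge0$. Given $\Phi\in\cO_1$ and $n\in\mathbb N$, choose
$$\Psi=(\Phi-\Phi^\star)\mathbf 1_E,\qquad E=\{(\Gamma,\Phi-\Phi^\star)_\cO<0,\ \|\Phi^\star\|_\cO\le n\}.$$
It follows that $E$ is a null set. Letting $n\to\infty$, and letting $\Phi$ run through a countable dense subset of $\cO_1$, we obtain (\ref{vi}).
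\end{proof}

The proof of the maximum principle is complete. We close by settling the statement of \cite[Theorem 5.2]{CT} exactly as printed. It omits {\bf N} and includes the hypothesis
$$|\cL(u,\Phi)-\cL(u',\Phi')|\le C(\|u-u'\|^2+\|\Phi-\Phi'\|_\cO^2),\quad|\cK(u)-\cK(u')|\le C\|u-u'\|^2,$$
called {\bf H1} there.

\begin{proposition}\label{printed}
Assume {\bf A1}--{\bf A12}, {\bf H1} and {\bf H2} of \cite{CT}, but not {\bf N}. For every optimal pair, (\ref{adj}) has a solution that satisfies (\ref{vi}). However, (\ref{adj}) can have more than one solution.
\end{proposition}
\begin{proof}
By {\bf H1}, the derivatives of $\cL$ and $\cK$ vanish. So $(0,0)$ solves (\ref{adj}) and satisfies (\ref{vi}).

For the example take $T=1$, $V=H=\mathbb R^2$, $U=\mathbb R$ and $\cL=\cK=0$, so that every control is optimal. Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to $0$ near the origin and to $1$ for $\|u\|\ge1$. With $Q(u)=(-u_2^2,u_1u_2)$, put
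$$Au=-\tfrac12u,\qquad B(u,\Phi)=\chi(u)Q(u),\qquad\Xi(u)=\chi(u)(u_1,0),\qquad u_0=(e^2,0).$$
The map $Q$ is quadratic and $(Q(y),y)=0$, so $(Q(u+y)-Q(u),y)\le C\|u\|\|y\|^2$. The maps $B-Q$, $B_u$ and $\Xi$ are globally Lipschitz, and $B$ and $\Xi$ vanish near the origin. These facts give {\bf A1}--{\bf A12}, with $\rho(u)=C\|u\|$ and $\rho_1(u)=\|u\|$.

The state is $(x,0)$, where $dx=-\frac12x\,dt+\chi(x,0)x\,dW$. Thus $x>0$, $\E x(t)\le e^2$, and $x(t)=e^{2+W(t)-t}$ as long as this expression stays at least $1$. Put $m=\chi(x,0)x$. A pair $v=(0,p)$, $Z=(0,z)$ satisfies (\ref{adj}) if
\begin{equation}\label{scalar}
dp=-(m-\tfrac12)p\,dt+z\,dW,\qquad p(1)=0 .
\end{equation}

Let $t_k=1-2^{-k}$ and $I_k=[t_{k-1},t_k]$. For $k\ge1$, let $E_k$ be the event that $W-W(t_{k-1})$ is at least $-1$ on $I_k$ and at least $2$ at $t_k$. These events are independent. By the reflection principle,
$$\pi_k:=\mathbb P(E_k)=\mathbb P\bigl(2\le W(2^{-k})\le4\bigr),\qquad\text{so}\qquad\exp(-8\cdot2^k)\le\pi_k\le\tfrac12 .$$
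For $t\in I_k$ define
$$M(t)=\frac{\mathbb P(E_1\cap\dots\cap E_k\mid\mathcal F_t)}{\pi_1\cdots\pi_k},\qquad p(t)=M(t)\exp\Bigl(\frac t2-\int_0^tm\,ds\Bigr).$$
Then $M$ is a continuous martingale on $[0,1)$ with $M(0)=1$. Almost surely some $E_k$ fails, and $M$ vanishes from $t_k$ on. By martingale representation, $p$ satisfies (\ref{scalar}) for some $z$ with paths in $L^2(\T)$.

Suppose that $t\in I_k$, $k\ge2$ and $M(t)\ne0$. Then $E_1,\dots,E_{k-1}$ have occurred, so $m=x\ge e^{2j-2}$ on $I_j$ for each $j<k$. Using $j=k-1$ we get
$$0\le p(t)\le\exp\bigl(16\cdot2^k+\tfrac12-2^{1-k}e^{2k-4}\bigr).$$
Since $e^2>4$, the process $p$ is bounded. It\^o's formula for $p^2$, after stopping, gives $\E\int_0^1z^2\,dt\le C(1+\E\int_0^1m\,dt)<\infty$. So $(v,Z)$ is a solution of (\ref{adj}). It differs from $(0,0)$ because $p(0)=1$.
\end{proof}

\end{document}
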